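# A SUBGAUSSIAN EMBEDDING THEOREM UNDER THE GAUSSIAN WIDTH CONDITION

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Let $\Gamma$ have i.i.d. centered, isotropic, subgaussian rows, and let $E$ be a space whose norm is dominated by the Euclidean one. We show that $\Gamma$ embeds a subset of the sphere into $E$ once its Gaussian width is at most a small multiple of the Gaussian mean of the norm, the multiple depending only on the subgaussian constant. This removes both the logarithm and the cotype from the hypothesis of a theorem of Mendelson and Tomczak-Jaegermann. For a fixed subgaussian constant the distortion is controlled by the ratio of Gaussian to Bernoulli averages in $E$. If $E$ has cotype $q$ with a constant $\beta_q$, it is $O(\sqrt{q\log(2\beta_q)})$, which is optimal. Under the cotype assumption we also prove that $\|\Gamma t\|_E$ is uniformly within a relative error $\varepsilon$ of its mean, provided that the Gaussian mean of the norm is large enough. When the error is measured against that Gaussian mean, our width condition has the optimal dependence on $\varepsilon$, $q$ and $\beta_q$.

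## 1. Introduction

Our point of departure is Gordon's form of the Dvoretzky–Milman theorem. Let $|\cdot|$ be the Euclidean norm and $(e_i)$ the unit vector basis. Let $g,g_1,g_2,\ldots$ be independent standard Gaussian variables and $\sigma,\sigma_1,\sigma_2,\ldots$ independent Bernoulli variables (symmetric signs). For a nonempty bounded set $T\subset\mathbb R^n$ and a normed space $E=(\mathbb R^k,\|\cdot\|_E)$ put

$$\ell_*(T)=\mathbb E\sup_{t\in T}\Big|\sum_{i=1}^n g_it_i\Big|,\qquad \ell(E)=\mathbb E\Big\|\sum_{i=1}^k g_ie_i\Big\|_E .$$

Call $E$ **normalized** if $\|x\|_E\le |x|$ for all $x$. The letters $c,C,C_1,\ldots$ stand for positive absolute constants, and $c,C$ need not be the same at each occurrence.

THEOREM 1.1 ([G], see also [S]): *Let $E$ be normalized, $T\subset S^{n-1}$ and $\varepsilon>0$, and let $\Gamma$ be a $k\times n$ standard Gaussian matrix. If $\ell_*(T)\le c\varepsilon\,\ell(E)$, then with positive probability*

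$$(1-\varepsilon)\ell(E)\le\|\Gamma t\|_E\le(1+\varepsilon)\ell(E)\qquad\text{for all }t\in T.$$

Mendelson and Tomczak-Jaegermann [MT] found a subgaussian counterpart of this theorem. Write $\|\xi\|_{\psi_2}=\inf\{u>0:\mathbb E e^{\xi^2/u^2}\le2\}$. Let $X$ be a centered random vector in $\mathbb R^n$ such that

$$\mathbb E\langle X,t\rangle^2=|t|^2,\qquad \|\langle X,t\rangle\|_{\psi_2}\le L|t|\qquad(t\in\mathbb R^n).$$

If $X_1,\ldots,X_k$ are independent copies of $X$, we call $\Gamma=\sum_{i\le k}\langle X_i,\cdot\rangle e_i$ an **$L$-subgaussian operator**. Necessarily $L\ge1$, and we set $\bar L=L\sqrt{\log(eL)}$. The space $E$ has cotype $q\in[2,\infty)$ with a constant $\beta_q$ if $(\sum\|x_i\|_E^q)^{1/q}\le\beta_q\mathbb E\|\sum\sigma_ix_i\|_E$ for all finite families $(x_i)$.

The main theorem of [MT] concerns a symmetric $X$ and a normalized space of cotype $q$. It states that if

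$$\ell_*(T)\le\frac{c\,\ell(E)}{L^2\beta_q^2\sqrt{q\log k}},\tag{1.1}$$

then, with high probability, $\|\Gamma t\|_E$ lies between $c\,\ell(E)/(L\beta_q\sqrt q)$ and $CL\,\ell(E)$ for all $t\in T$. For Bernoulli matrices the logarithm is not needed.

The logarithm comes from the concentration of $\|\Gamma t\|_E$. Huang and Tikhomirov [HT] determined the optimal concentration of convex Lipschitz functions of independent subgaussian variables, and it does depend on the dimension. Their inequality essentially replaces $\log k$ in (1.1) by $\log(2+k/\ell(E)^2)$. More is known for special norms: see [KM], [LMPV], [JLPY] for the Euclidean norm and [SW], [ALSS] for $\ell_p$ norms. For arbitrary norms and $T=S^{n-1}$, Mendelson [M] and Bartl and Mendelson [BM] reach the Gaussian dimension by using a product of two random matrices in place of $\Gamma$.

We show that for $\Gamma$ itself the Gaussian width condition suffices, in every normalized space. The geometry of $E$ affects only the distortion, through

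$$\kappa(E)=\max_{\emptyset\ne J\subset\{1,\ldots,k\}}\frac{\mathbb E\|\sum_{i\in J}g_ie_i\|_E}{\mathbb E\|\sum_{i\in J}\sigma_ie_i\|_E}.$$

THEOREM 1.2: *There are absolute constants $c,C>0$ with the following property. Let $E$ be normalized, let $\Gamma$ be $L$-subgaussian, and let $T\subset S^{n-1}$ satisfy*

$$\ell_*(T)\le w:=\frac{c\,\ell(E)}{L\bar L}.\tag{1.2}$$

*Then, with probability at least $1-2e^{-w^2}$,*

$$\frac{c}{\bar L\,\kappa(E)}\,\ell(E)\le\|\Gamma t\|_E\le CL\,\ell(E)\qquad\text{for all }t\in T.\tag{1.3}$$

*If $E$ has cotype $q$ with a constant $\beta_q$, then $\kappa(E)\le C\sqrt{q\log(2\beta_q)}$.*

Condition (1.1) forces $L^2\le C\sqrt k$, so it implies (1.2) up to an absolute constant. Even for Bernoulli matrices the theorem is stronger than that of [MT]: the cotype disappears from the hypothesis, and $\beta_q$ in the conclusion becomes $\sqrt{\log(2\beta_q)}$. The new content is the lower estimate, the upper one being the known subgaussian Chevet inequality. Examples in Section 3 show that neither $\sqrt{q\log(2\beta_q)}$ nor $\bar L$ can be lowered. In particular, the factor $L$ in the lower estimate stated in [MT] should read $\bar L$.

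The method also gives a lower bound for sets of any width. For $u\ge0$ let $\rho_E(u)$ be a median of

$$\min_{|z|\le u}\Big\|\sum_{i=1}^k\sigma_ie_i+z\Big\|_E .$$

THEOREM 1.3: *Let $E=(\mathbb R^k,\|\cdot\|_E)$ be any normed space, let $\Gamma$ be $L$-subgaussian, $T\subset S^{n-1}$ and $w\ge\ell_*(T)$. With probability at least $1-e^{-w^2}$,*

$$\inf_{t\in T}\|\Gamma t\|_E\ge\frac c{\bar L}\,\rho_E(CL\bar Lw).$$

Apart from the constants inside and outside $\rho_E$, this is the best bound in terms of the width for every individual space $E$ (Example 3.6).

We turn to almost isometric estimates. In general $\mathbb E\|\Gamma t\|_E$ is not constant on the sphere, so the distributions of the marginals $\langle X,t\rangle$ must enter. For centered variables write $\xi\preceq\eta$ if $\mathbb E\varphi(\xi)\le\mathbb E\varphi(\eta)$ for every convex $\varphi$. Let $\vec\xi=\sum_{i\le k}\xi_ie_i$, where the $\xi_i$ are independent copies of $\xi$.

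THEOREM 1.4: *There are absolute constants $c,C>0$ with the following property. Let $E$ be normalized and of cotype $q$ with a constant $\beta_q$, and let $\Gamma$ be $L$-subgaussian. Let $0<\varepsilon\le1/2$ and $M=\sqrt{q\log(\beta_q/\varepsilon)}$, and assume that $T\subset S^{n-1}$ satisfies*

$$\ell_*(T)\le w:=\frac{c\,\varepsilon\,\ell(E)}{M}.\tag{1.4}$$

*(a) If $\zeta_-\preceq\langle X,t\rangle\preceq\zeta_+$ for all $t\in T$, then with probability at least $1-2e^{-w^2}$, for all $t\in T$,*

$$\mathbb E\|\vec\zeta_-\|_E-\varepsilon L\,\ell(E)\le\|\Gamma t\|_E\le\mathbb E\|\vec\zeta_+\|_E+\varepsilon L\,\ell(E).$$

*(b) If $\ell(E)\ge CM^3\varepsilon^{-3/2}$, then with probability at least $1-2e^{-w^2}$, for all $t\in T$,*

$$\big|\,\|\Gamma t\|_E-\mathbb E\|\Gamma t\|_E\big|\le\varepsilon L\,\ell(E).$$

By Remark 3.2, the relative error in (b) is at most $CL\bar L\kappa(E)\varepsilon$. If the marginals are identically distributed, as for a rotation invariant $X$, then (a) gives an almost isometric embedding with no further restriction on $\ell(E)$. Condition (1.4) is optimal in $\varepsilon$, $q$ and $\beta_q$ simultaneously, for small $\varepsilon$ and $\beta_q\ge3$ (Example 4.4). By comparison, the net argument of [MT] requires $\varepsilon^2$ even for Gaussian matrices. No optimality is claimed for the size condition in (b), or for the dependence on $L$ in (1.2).

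For subspaces spanned by $\pm1$ vectors, Theorem 1.2 reads as follows.

COROLLARY 1.5: *Let $E$ be normalized, let $n\le c\,\ell(E)^2$, and let $\Gamma$ be a $k\times n$ matrix with independent Bernoulli entries. With probability at least $1-4e^{-c\ell(E)^2}$, the map $\Gamma$ is injective and every $z\in\Gamma(\mathbb R^n)$ satisfies*

$$\frac{c}{\kappa(E)}\frac{\ell(E)}{\sqrt k}|z|\le\|z\|_E\le C\frac{\ell(E)}{\sqrt k}|z|.$$

A few conventions will be in force. We write $[x]_a=\max(-a,\min(x,a))$, and $\asymp$ means equivalence up to absolute constants. Lipschitz constants refer to $|\cdot|$, and $B_E$ is the unit ball of $E$. If $E$ is normalized, then $B_{E^*}$ lies in the Euclidean unit ball. When several variables live on one probability space, their independent copies are taken jointly. Probability spaces are enlarged by independent uniform variables whenever needed. Note that $\ell_*(T)\ge1/2$ for $T\subset S^{n-1}$.

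## 2. Preliminaries - Subgaussian vectors and the convex order

We first state the published results that will be used. Independent centered variables satisfy (see [V, Section 2.6])

$$\Big\|\sum_i\xi_i\Big\|_{\psi_2}\le C\Big(\sum_i\|\xi_i\|_{\psi_2}^2\Big)^{1/2}.\tag{2.1}$$

Definition 2.1: An *admissible sequence* in a metric space $(T,d)$ is a sequence of successively finer partitions $(\mathcal A_s)_{s\ge0}$ with $|\mathcal A_0|=1$ and $|\mathcal A_s|\le2^{2^s}$. With $A_s(t)$ the cell containing $t$, set

$$\gamma_2(T,d)=\inf_{(\mathcal A_s)}\sup_{t\in T}\sum_{s\ge0}2^{s/2}\operatorname{diam}A_s(t).$$

The majorizing measure theorem [Ta1] gives $\gamma_2(T,|\cdot|)\le C\ell_*(T)$. Also, by [Ta3, Section 1.3], if $|T_0|=1$ and $|T_s|\le2^{2^s}$, then

$$\gamma_2(T,d)\le C\sup_{t\in T}\sum_{s\ge0}2^{s/2}d(t,T_s).\tag{2.2}$$

For finite $T$ the sets $T_s$ may lie in a larger metric space, since replacing their points by nearest points of $T$ at most doubles these distances.

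THEOREM 2.2 (Talagrand; see [V, Section 8.6]): *Let $Z$ be a centered random vector with $\|\langle Z,x\rangle\|_{\psi_2}\le K|x|$ for all $x$, and let $S$ be a subset of the Euclidean unit ball. For $u\ge1/2$, with probability at least $1-e^{-u^2}$,*

$$\sup_{x\in S}|\langle Z,x\rangle|\le CK(\ell_*(S)+u).$$

THEOREM 2.3 ([Ta2]; see [L]): *Let $\Phi:\mathbb R^k\to\mathbb R$ be convex and $1$-Lipschitz. If $Y$ has independent coordinates, each with values in an interval of length $d$, then $\|\Phi(Y)-\mathbb E\Phi(Y)\|_{\psi_2}\le Cd$. For a standard Gaussian $Y$ the same estimate holds with $d=1$.*

Let $Q_\xi(p)=\inf\{x:\mathbb P(\xi\le x)\ge p\}$ be the quantile function of $\xi$, and put $I_\xi(p)=\int_p^1Q_\xi$. Every $\xi$ can be written as $Q_\xi(U)$ with $U$ uniform on $(0,1)$, and $\|Q_\xi-Q_\eta\|_\infty\le\|\xi-\eta\|_\infty$. The following facts about centered variables are standard (see [SS, Section 3.A] and [LTa]).

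1. The relation $\xi\preceq\eta$ is equivalent to $I_\xi\le I_\eta$, and also to $\mathbb E(\xi-x)_+\le\mathbb E(\eta-x)_+$ for all $x$. It implies $\mathbb E\Phi(\vec\xi)\le\mathbb E\Phi(\vec\eta)$ for convex $\Phi$.
2. (Contraction and symmetrization.) If $\xi,\eta$ are symmetric and $\mathbb P(|\xi|>x)\le\mathbb P(|\eta|>x)$ for all $x\ge0$, then $\xi\preceq\eta$. For any centered $\xi$ and any real $a$, $\xi\preceq2\sigma(\xi+a)$, with $\sigma$ independent of $\xi$.
3. One has $I_{\xi+\eta}\le I_\xi+I_\eta=I_\zeta$, where $\zeta=Q_\xi(U)+Q_\eta(U)$.

The first and third facts give

$$I_\xi\le I_\eta+I_\theta\quad\Longrightarrow\quad\mathbb E\|\vec\xi\|_E\le\mathbb E\|\vec\eta\|_E+\mathbb E\|\vec\theta\|_E.\tag{2.3}$$

On the line the convex order is a lattice order [KR]. We need to locate the quantiles of the infimum and the supremum.

LEMMA 2.4: *A finite family $\mathcal F$ of bounded centered variables has, in distribution, a greatest lower bound $f_-$ and a least upper bound $f_+$ for $\preceq$. Moreover, $I_{f_-}=\min_{f\in\mathcal F}I_f$, and almost everywhere*

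$$\min_{f\in\mathcal F}Q_f\le Q_{f_\pm}\le\max_{f\in\mathcal F}Q_f .$$

Proof. The function $I=\min_fI_f$ is concave and Lipschitz, and vanishes at $0$ and $1$. Thus $-I'$ is the quantile function of a centered variable $f_-$. At almost every point it equals one of the $Q_f$.

The function $\pi(x)=\max_f\mathbb E(f-x)_+$ is convex, equals $-x$ near $-\infty$, and vanishes near $+\infty$. Thus $\pi(x)=\mathbb E(f_+-x)_+$ for a bounded centered $f_+$. Taking right derivatives shows that for each $x$ there is $f\in\mathcal F$ with $\mathbb P(f_+\le x)=\mathbb P(f\le x)$. This gives the bounds on $Q_{f_+}$. The extremality of $f_\pm$ follows from the first fact above. ∎

A *selector* is a $\{0,1\}$-valued variable, always taken independent of the Gaussian and Bernoulli variables it multiplies. For independent selectors $\delta_i$ of mean $p$ set

$$G(p)=\mathbb E\Big\|\sum_i\delta_ig_ie_i\Big\|_E,\qquad R(p)=\mathbb E\Big\|\sum_i\delta_i\sigma_ie_i\Big\|_E .$$

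Both functions are nondecreasing by contraction. Conditioning on the selectors gives

$$\sqrt{2/\pi}\,R(p)\le G(p)\le\kappa(E)R(p).\tag{2.4}$$

For $a,x\ge0$ one has $\mathbb P(|g|>a+x)\le e^{-a^2/2}\,\mathbb P(|g|>x)$, and therefore

$$\mathbb E\Big\|\sum_i(g_i-[g_i]_a)e_i\Big\|_E\le G(e^{-a^2/2}).\tag{2.5}$$

Cotype will be used only through the next lemma. The argument is the familiar one for the Maurey–Pisier comparison of Gaussian and Bernoulli averages ([MaPi]; cf. [LTa, Chapter 9]).

LEMMA 2.5: *If $E$ has cotype $q$ with a constant $\beta_q$, then*

$$G(p)\le2\beta_qp^{1/q}\ell(E)\quad(0<p\le1),\qquad\kappa(E)\le C\sqrt{q\log(2\beta_q)}.$$

Proof. Let $m=\lfloor1/p\rfloor$. Assign each index independently and uniformly to one of the sets $J_1,\ldots,J_m$, and put $x_j=\sum_{i\in J_j}g_ie_i$. Then

$$m^{1/q-1}\sum_j\|x_j\|_E\le\Big(\sum_j\|x_j\|_E^q\Big)^{1/q}\le\beta_q\mathbb E_\sigma\Big\|\sum_j\sigma_jx_j\Big\|_E .$$

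Taking expectations gives $m^{1/q}G(1/m)\le\beta_q\ell(E)$. The first claim follows because $p\le1/m\le2p$.

Now let $a^2=2q\log(4\beta_q)$. Contraction, (2.5) and the first claim give $\ell(E)\le aR(1)+\ell(E)/2$. The same holds in every coordinate subspace, so $\kappa(E)\le2a$. ∎

## 3. The main result

The proof of Theorem 1.2 has three parts: a comparison of $\Gamma t$ with a Bernoulli vector, a change of norm which enlarges the Bernoulli average, and the choice of that norm.

In the first part we use a net, but we never estimate $\|\Gamma(t-t_0)\|_E$ for a net point $t_0$ near $t$. That quantity may be much larger than the lower bound we seek. Instead, all points near $t_0$ are tested against one functional, which depends on a single bit from each row. The bits are randomized signs, similar to the dithered measurements of [DM].

THEOREM 3.1: *Let $\Phi:\mathbb R^k\to\mathbb R$ be convex and $1$-Lipschitz, with a minimum at $0$. Let $\Gamma$ be $L$-subgaussian, $T\subset S^{n-1}$ and $w\ge\ell_*(T)$. With probability at least $1-e^{-w^2}$,*

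$$\Phi(C_1\bar L\,\Gamma t)\ge\mathbb E\Phi(\vec\sigma)-C_2L\bar Lw\qquad\text{for all }t\in T.$$

Proof. Fix $t_0\in T$, and put $\xi=\langle X,t_0\rangle$ and $a=C_1\bar L/4$. By the Cauchy–Schwarz inequality, if $C_1$ is large enough,

$$\mathbb E\xi^21_{\{|\xi|>a\}}\le CL^2e^{-a^2/2L^2}\le1/4 .$$

The variable $\phi=([\xi]_a-\mathbb E[\xi]_a)/(2a)$ is centered and $|\phi|\le1$. Hence there is a sign $\sigma$ with $\mathbb E(\sigma\mid X)=\phi$, and this sign is symmetric. Let $v=\mathbb E\sigma X$. Since $X$ is centered, $\mathbb E(X\mid\sigma)=\sigma v$. If $|t-t_0|\le1/4$, isotropy gives

$$2a\langle v,t\rangle=\mathbb E[\xi]_a\xi+\mathbb E[\xi]_a\langle X,t-t_0\rangle\ge\frac34-\frac14=\frac12.\tag{3.1}$$

Take independent copies $(X_i,\sigma_i)$ of $(X,\sigma)$. Let $y=y(\vec\sigma)$ be a subgradient of $\Phi$ at $\vec\sigma$. Then $|y|\le1$ and $\langle y,\vec\sigma\rangle\ge\Phi(\vec\sigma)-\Phi(0)\ge0$. Set

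$$Z=\sum_{i=1}^ky_i(X_i-\sigma_iv).$$

For $|t-t_0|\le1/4$, convexity and (3.1) yield

$$\Phi(4a\Gamma t)\ge\Phi(\vec\sigma)+\big(4a\langle v,t\rangle-1\big)\langle y,\vec\sigma\rangle+4a\langle Z,t\rangle\ge\Phi(\vec\sigma)+4a\langle Z,t\rangle.\tag{3.2}$$

Condition on $\vec\sigma$. Then $y$ is fixed, and the vectors $X_i-\sigma_iv$ are independent and centered. Each $X_i$ has been conditioned on an event of probability $1/2$, which multiplies $\psi_2$ norms by at most $\sqrt2$. By (2.1), $Z$ satisfies the assumption of Theorem 2.2 with $K=CL$.

Apply that theorem conditionally, and Theorem 2.3 to $\Phi(\vec\sigma)$. For $u\ge1/2$, with probability at least $1-2e^{-u^2}$, the right side of (3.2) is at least

$$\mathbb E\Phi(\vec\sigma)-Cu-CaL(w+u)$$

for all $t\in T$.

By Sudakov's inequality, $T$ has a $1/4$-net $\Lambda\subset T$ with $\log|\Lambda|\le Cw^2$. Choose $u^2=w^2+\log(2|\Lambda|)\le Cw^2$ and take the union bound over $t_0\in\Lambda$. ∎

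Remark 3.2: Since $\mathbb E(\Gamma t_0\mid\vec\sigma)=\langle v,t_0\rangle\vec\sigma$, Jensen's inequality and (3.1) show that $\mathbb E\|\Gamma t_0\|_E\ge cR(1)/\bar L\ge c\,\ell(E)/(\bar L\kappa(E))$ for every unit vector $t_0$.

With $\Phi=\|\cdot\|_E$, Theorem 3.1 covers widths up to a multiple of $R(1)$. To reach $\ell(E)$ we apply it to another norm. For an integer $m\ge1$, let $E_m$ be the space whose dual norm is

$$\|y\|_{E_m^*}=\max\big(|y|,\,m^{-1/2}\|y\|_{E^*}\big).$$

Then $E_m$ is normalized and $\|x\|_{E_m}\le\sqrt m\,\|x\|_E$. The functions $G$ and $R$ continue to refer to $E$.

LEMMA 3.3: *If $E$ is normalized, then $\mathbb E\|\vec\sigma\|_{E_m}\ge c\sqrt m\,R(1/m)$.*

Proof. Take the random partition $J_1,\ldots,J_m$ from the proof of Lemma 2.5, and put $x_j=\sum_{i\in J_j}\sigma_ie_i$. Choose an odd map $x\mapsto x^*\in B_{E^*}$ with $\langle x^*,x\rangle=\|x\|_E$, and let

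$$y=m^{-1/2}\sum_{j=1}^mx_j^*.$$

Given the partition, the pairs $(x_j,x_j^*)$ are independent and centered, and $|x_j^*|\le1$. Therefore

$$\mathbb E|y|^2\le1,\qquad\mathbb E\langle y,\vec\sigma\rangle=m^{-1/2}\sum_j\mathbb E\|x_j\|_E=\sqrt m\,R(1/m).$$

Also $\|y\|_{E^*}\le\sqrt m$, so $\mathbb E\|y\|_{E_m^*}^2\le2$. The Cauchy–Schwarz and Kahane–Khintchine inequalities now give

$$\sqrt m\,R(1/m)\le\big(2\,\mathbb E\|\vec\sigma\|_{E_m}^2\big)^{1/2}\le C\,\mathbb E\|\vec\sigma\|_{E_m}.\qquad∎$$

LEMMA 3.4: *There is an integer $m\ge1$ such that*

$$\sqrt m\,R(1/m)\ge c\,\ell(E)\qquad\text{and}\qquad R(1/m)\ge\frac{\ell(E)}{2\kappa(E)}.$$

Proof. For $j\ge0$ let $m_j=\lfloor e^{j^2/2}\rfloor$. The variable $[g]_{j+1}-[g]_j$ is symmetric, bounded by $1$, and nonzero with probability at most $1/m_j$. By contraction, (2.4) and (2.5),

$$\ell(E)\le\sum_{i<j}R(1/m_i)+\kappa(E)R(1/m_j)\qquad(j\ge0).\tag{3.3}$$

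Letting $j\to\infty$ gives $\ell(E)\le\sum_{i\ge0}R(1/m_i)$. The sum $S=\sum_{i\ge0}m_i^{-1/2}$ is an absolute constant, so there is a first index $j$ with

$$R(1/m_j)\ge\frac{\ell(E)}{2S\sqrt{m_j}}.$$

For this $j$ the sum in (3.3) is at most $\ell(E)/2$. Thus $m=m_j$ has both properties. ∎

Proof of Theorem 1.2. Choose $m$ by Lemma 3.4. By Lemma 3.3, $\mathbb E\|\vec\sigma\|_{E_m}\ge c\,\ell(E)$. If the constant in (1.2) is small enough, it follows that $C_2L\bar Lw\le\frac12\mathbb E\|\vec\sigma\|_{E_m}$. Apply Theorem 3.1 to the norm of $E_m$. With probability at least $1-e^{-w^2}$, for all $t\in T$,

$$C_1\bar L\sqrt m\,\|\Gamma t\|_E\ge C_1\bar L\|\Gamma t\|_{E_m}\ge\tfrac12\mathbb E\|\vec\sigma\|_{E_m}\ge c\sqrt m\,R(1/m)\ge\frac{c\sqrt m\,\ell(E)}{2\kappa(E)}.$$

This is the lower estimate.

For the upper estimate, regard $\Gamma$ as a vector in $\mathbb R^{kn}$. By (2.1) it satisfies the assumption of Theorem 2.2 with $K=CL$. The set $S=\{y\otimes t:y\in B_{E^*},\,t\in T\}$ lies in the unit ball, and Chevet's inequality (see [LTa, Chapter 3]) gives $\ell_*(S)\le C(\ell(E)+\ell_*(T))$. Hence, with probability at least $1-e^{-w^2}$,

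$$\sup_{t\in T}\|\Gamma t\|_E\le CL(\ell(E)+w)\le CL\,\ell(E).$$

The last assertion of the theorem is part of Lemma 2.5. ∎

Proof of Theorem 1.3. Let $u=4C_2L\bar Lw$. We may assume that $\rho_E(u)>0$. For $0<\rho<\rho_E(u)$ let $\Phi$ be the Euclidean distance to $\rho B_E$. Then $\Phi(\vec\sigma)>u$ with probability at least $1/2$, so $\mathbb E\Phi(\vec\sigma)\ge2C_2L\bar Lw$. By Theorem 3.1, with probability at least $1-e^{-w^2}$, the set $C_1\bar L\,\Gamma T$ misses $\rho B_E$. Let $\rho$ increase to $\rho_E(u)$. ∎

Proof of Corollary 1.5. Here $L$ is an absolute constant and $\ell_*(S^{n-1})\le\sqrt n$. Apply Theorem 1.2 to $E$ and to $\ell_2^k$, noting that $\kappa(\ell_2^k)\le1$ and $\ell(E)\le\ell(\ell_2^k)\asymp\sqrt k$. ∎

We finish the section with the examples of sharpness. Let $\|\cdot\|_{2,q}$ be the norm of $\ell_2^d(\ell_q^m)$. For $2\le q<\infty$ this space has cotype $q$ with constant $\sqrt2$. To see this, use Jensen's inequality, Khintchine's inequality in each coordinate, and Minkowski's inequality.

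Example 3.5: Given $q\ge2$ and $\beta\ge3$, let $m=\lfloor(\beta/\sqrt2)^q\rfloor$ and $E=\ell_2^d(\ell_\infty^m)$. The cotype $q$ constant of $E$ is at most $\sqrt2\,m^{1/q}\le\beta$, and $\ell(E)\asymp\sqrt{dq\log\beta}$. For a Bernoulli matrix and large $d$, the set $T=\{e_1,n^{-1/2}(1,\ldots,1)\}$ satisfies (1.2). However, $\|\Gamma e_1\|_E=\sqrt d$, while for large $n$ the image of the second point has norm of order $\ell(E)$, by the central limit theorem. So the distortion $\sqrt{q\log\beta}$ does occur.

For the dependence on $L$, take $\|x\|_E=k^{-1/2}\|x\|_1$, $n=1$ and $X=\delta\sigma/\sqrt p$, where $\delta$ is a selector of small mean $p$. Then $L=(p\log(1+1/p))^{-1/2}$ and $\bar L\asymp p^{-1/2}$. For large $k$, with high probability, $\|\Gamma e_1\|_E\asymp\sqrt{pk}\asymp\ell(E)/\bar L$, although $E$ has cotype $2$ with constant $\sqrt2$.

Example 3.6: Fix any $E$ and any $u>0$, and let

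$$T_N=\big\{(1+u^2/N)^{-1/2}(1,\,ux/\sqrt N):x\in S^{N-1}\big\}\subset S^N .$$

Then $\ell_*(T_N)\le1+u$. Write a $k\times(N+1)$ Bernoulli matrix as $\Gamma=(\vec\sigma,B)$. For $N>k$, $BS^{N-1}$ is the image of the Euclidean unit ball under $(BB^*)^{1/2}$, and $BB^*/N$ tends to the identity almost surely. Hence

$$\min_{t\in T_N}\|\Gamma t\|_E\longrightarrow\min_{|z|\le u}\|\vec\sigma+z\|_E .$$

The limit is the variable whose median appears in Theorem 1.3.

## 4. The almost isometric result

Schechtman's proof of Theorem 1.1 rests on the subgaussian increments of $t\mapsto\|\Gamma t\|_E$, which he derives from Gaussian rotation invariance. Our substitute is a one-sided increment estimate for variables that are comparable in the convex order. Its first step adapts the factorization of a banded permutation into two block diagonal ones (cf. [St]).

LEMMA 4.1: *Let $\xi\preceq\eta$ be bounded centered variables on one probability space, with $|\xi-\eta|\le d$. Let $\Phi:\mathbb R^k\to\mathbb R$ be convex and $1$-Lipschitz. For $u\ge1/2$, with probability at least $1-e^{-u^2}$,*

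$$\Phi(\vec\xi)\le\Phi(\vec\eta)+Cdu.$$

Proof. By scaling, assume that $d=1$.

*Step 1: $\xi$ and $\eta$ have the same distribution.* For $j\in\mathbb Z$ set

$$A_j^+=\{\xi<2j\le\eta\},\qquad A_j^-=\{\eta<2j\le\xi\}.$$

On $A_j^+\cup A_j^-$ both variables lie in $[2j-1,2j+1)$, so all these events are disjoint. Equality of the distributions gives $\mathbb P(A_j^+)=\mathbb P(A_j^-)$.

Define $\zeta=\eta$ outside these events. On $A_j^\pm$, draw $\zeta$ from the conditional distribution of $\eta$ given $A_j^\mp$. Then $\zeta$ has the common distribution of $\xi$ and $\eta$, and

$$\lfloor\zeta/2\rfloor=\lfloor\xi/2\rfloor,\qquad\lfloor(\zeta+1)/2\rfloor=\lfloor(\eta+1)/2\rfloor .$$

Given $(\lfloor\xi_i/2\rfloor)_{i\le k}$, the vectors $\vec\xi$ and $\vec\zeta$ therefore have the same product distribution, with factors supported in intervals of length $2$. By Theorem 2.3, $\Phi(\vec\xi)$ and $\Phi(\vec\zeta)$ concentrate around the same conditional mean. Thus $\|\Phi(\vec\xi)-\Phi(\vec\zeta)\|_{\psi_2}\le C$. The shifted intervals give the same bound for $\zeta$ and $\eta$, and so $\|\Phi(\vec\xi)-\Phi(\vec\eta)\|_{\psi_2}\le C$.

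*Step 2: reduction of the general case.* Write $\xi=Q_\xi(U)$, and put $\eta'=Q_\eta(U)$ and $h=\eta'-\xi$. Then

$$|h|\le1,\qquad\mathbb Eh=0,\qquad\mathbb Eh1_{\{\xi>x\}}\ge0\quad(x\in\mathbb R),\tag{4.1}$$

because the last expectation is the value of $I_\eta-I_\xi$ at $\mathbb P(\xi\le x)$. Step 1 applies to $\eta'$ and $\eta$, which differ by at most $2$. By Markov's inequality it remains to prove that

$$\mathbb E\exp\big(\lambda(\Phi(\vec\xi)-\Phi(\vec\xi+\vec h))\big)\le e^{\lambda^2/2}\qquad(\lambda>0).\tag{4.2}$$

We do this for every bounded $\xi$, centered or not, and every $h$ satisfying (4.1). Replacing $\xi$ by $\lceil N\xi\rceil/N$ preserves (4.1). By letting $N\to\infty$, we may therefore assume that $\xi$ takes values in a finite set $V$.

*Step 3: proof of (4.2).* For $a\in\mathbb R$ define

$$\nu_a(\{x\})=\mathbb E(1-h\tanh a)1_{\{\xi=x\}}\qquad(x\in V).$$

By (4.1), $\nu_a$ is a probability measure, and $\nu_a((x,\infty))$ is nonincreasing in $a$. Hence its quantile function $Q(a,\cdot)$ is nonincreasing in $a$. Convexity of the exponential gives

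$$e^{-ah}\le\cosh a-h\sinh a\le e^{a^2/2}(1-h\tanh a).$$

For $x\in V^k$ choose a subgradient $y(x)$ of $\Phi$ at $x$. Since $|y(x)|\le1$, the left side of (4.2) is at most

$$\sum_{x\in V^k}\prod_{i=1}^k\mathbb Ee^{-\lambda y_i(x)h}1_{\{\xi=x_i\}}\le e^{\lambda^2/2}\sum_{x\in V^k}\prod_{i=1}^k\nu_{\lambda y_i(x)}(\{x_i\}).$$

Let $U_1,\ldots,U_k$ be independent and uniform on $(0,1)$. The last sum is the expected number of solutions $x\in V^k$ of the system

$$x_i=Q(\lambda y_i(x),U_i),\qquad i=1,\ldots,k.$$

Suppose that $x\ne x'$ are two solutions. Monotonicity of $Q$ gives $(x_i-x_i')(y_i(x)-y_i(x'))<0$ whenever $x_i\ne x_i'$. Then $\langle x-x',y(x)-y(x')\rangle<0$, which is impossible for subgradients of a convex function. So there is at most one solution, and (4.2) follows. ∎

The members of a general family are not comparable in the convex order. We therefore run the chaining through the infima and suprema of the cells, which are comparable.

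THEOREM 4.2: *Let $\mathcal F$ be a finite family of centered variables on one probability space, each bounded in absolute value by $b$, and let $f_\pm$ be as in Lemma 2.4. Let $\Phi$ be convex and $1$-Lipschitz, $u\ge1/2$, and $H=\gamma_2(\mathcal F,\|\cdot\|_\infty)+bu$. With probability at least $1-e^{-u^2}$,*

$$\mathbb E\Phi(\vec f_-)-CH\le\Phi(\vec f)\le\mathbb E\Phi(\vec f_+)+CH\qquad\text{for all }f\in\mathcal F.$$

Proof. Let $s_0$ be the least positive integer with $2^{s_0}\ge u^2$. Then $2^{s_0}\le8u^2$ and

$$\sum_{s\ge s_0}2^{2^s}e^{-4\cdot2^s}\le\tfrac14e^{-u^2}.\tag{4.3}$$

Take a nearly optimal admissible sequence for $\mathcal F$, and replace $\mathcal A_s$ by $\{\mathcal F\}$ for $s<s_0$. Then $\sum_s2^{s/2}\operatorname{diam}A_s(f)\le CH$ for all $f$. Since $\mathcal F$ is finite, the cells are eventually singletons.

For each cell $A$, pick $f_A\in A$ and write $f_A=Q_{f_A}(U_A)$. Let $Q_A$ be the quantile function of the greatest lower bound of $A$, and set $\xi_A=Q_A(U_A)$. By Lemma 2.4,

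$$\|\xi_A\|_\infty\le b,\qquad\|\xi_A-f_A\|_\infty\le\operatorname{diam}A .$$

In particular $\xi_{\{f\}}=f$. If $B\subset A$ are cells, then

$$\xi_A\preceq\xi_B,\qquad\|\xi_A-\xi_B\|_\infty\le3\operatorname{diam}A .$$

By Lemma 4.1 and (4.3), outside an event of probability at most $e^{-u^2}/4$,

$$\Phi(\vec\xi_B)\ge\Phi(\vec\xi_A)-C2^{s/2}\operatorname{diam}A$$

for all $s\ge s_0$ and all $B\in\mathcal A_s$ with parent $A\in\mathcal A_{s-1}$. Summing along the cells containing $f$ gives $\Phi(\vec f)\ge\Phi(\vec\xi_{\mathcal F})-CH$.

The variable $\xi_{\mathcal F}$ is distributed as $f_-$. By Theorem 2.3, $\Phi(\vec\xi_{\mathcal F})\ge\mathbb E\Phi(\vec f_-)-Cbu$ outside another event of probability at most $e^{-u^2}/4$. This proves the lower estimate. For the upper one, repeat the argument with least upper bounds, for which $\xi_B\preceq\xi_A$. ∎

To pass from subgaussian to bounded variables, we truncate every link of a chain at its own scale.

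LEMMA 4.3: *Let $X$ be centered with $\|\langle X,z\rangle\|_{\psi_2}\le|z|$ for all $z$. Let $E$ be normalized, $T\subset S^{n-1}$ finite, $w\ge\ell_*(T)$ and $M\ge1$. Put $\theta=\delta g$, where $\delta$ is a selector of mean $e^{-M^2}$. There are decompositions $\langle X,t\rangle=f_t+h_t$, $t\in T$, into centered functions of $X$ such that*

$$\|f_t\|_\infty\le CM,\qquad\gamma_2(\{f_t:t\in T\},\|\cdot\|_\infty)\le CMw,\qquad\pm h_t\preceq C\theta .$$

*Moreover, with probability at least $1-e^{-w^2}$,*

$$\max_{t\in T}\|\vec h_t\|_E\le C\big(G(e^{-M^2})+w\big).$$

Proof. Let $s_0$ be the least positive integer with $2^{s_0}\ge w^2$. Take a nearly optimal admissible sequence for $(T,|\cdot|)$ and choose a point in each cell. For $s\ge s_0$ let $\pi_st$ be the point chosen in $A_s(t)$, and put $\pi_{s_0-1}t=0$.

The link $z_s(t)=\pi_st-\pi_{s-1}t$ depends only on $A_s(t)$, and $t=\sum_{s\ge s_0}z_s(t)$ is a finite sum. By the majorizing measure theorem,

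$$\sum_{s\ge s_0}2^{s/2}|z_s(t)|\le Cw,\qquad\text{and hence}\qquad\sum_{s\ge s_0}|z_s(t)|\le C.\tag{4.4}$$

For $z\in\mathbb R^n$ define

$$b_z=[\langle X,z\rangle]_{2M|z|}-\mathbb E[\langle X,z\rangle]_{2M|z|},\qquad r_z=\langle X,z\rangle-b_z ,$$

and set $f_t=\sum_sb_{z_s(t)}$ and $h_t=\sum_sr_{z_s(t)}$.

As $\|b_z\|_\infty\le4M|z|$, we have $\|f_t\|_\infty\le CM$. Let $\mathcal F_s$ be the set of partial sums $\sum_{s_0\le j\le s}b_{z_j(t)}$, with $\mathcal F_s=\{0\}$ for $s<s_0$. Then $|\mathcal F_s|\le2^{2^s}$ and

$$\sum_{s\ge0}2^{s/2}\operatorname{dist}_{L_\infty}(f_t,\mathcal F_s)\le4M\sum_{j\ge s_0}|z_j(t)|\sum_{s<j}2^{s/2}\le CMw .$$

The bound on $\gamma_2$ follows from (2.2).

For $|z|=1$ and $x\ge0$,

$$\mathbb P(|\langle X,z\rangle|>2M+x)\le2e^{-4M^2-x^2}\le e^{-M^2}\mathbb P(|g|>x),$$

since $\mathbb P(|g|>x)\ge\frac12e^{-x^2}$. Symmetrization and contraction give $\pm r_z\preceq2|z|\theta$ for all $z$. Subadditivity of $\xi\mapsto I_\xi$ and (4.4) then give $\pm h_t\preceq C\theta$.

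Finally, $\Psi(x)=\mathbb E\|\sum x_ig_ie_i\|_E$ is a norm dominated by $|\cdot|$. Apply Theorem 2.3 first to the Gaussian variables with $\vec\delta$ fixed, and then to $\Psi(\vec\delta)$. It follows that $\|\vec\theta\|_E-G(e^{-M^2})$ has $\psi_2$ norm at most $C$. Therefore, for $p\ge1$,

$$\big(\mathbb E\|\vec r_z\|_E^p\big)^{1/p}\le2|z|\big(G(e^{-M^2})+C\sqrt p\big).$$

Use Markov's inequality with $p=4\cdot2^s$ for the links of level $s$. By (4.3), with probability at least $1-e^{-w^2}$, all links satisfy

$$\|\vec r_{z_s(t)}\|_E\le C|z_s(t)|\big(G(e^{-M^2})+2^{s/2}\big).$$

Sum over $s$ and use (4.4). ∎

Proof of Theorem 1.4. Isotropy will not be used, so we divide $X$ by $L$ and assume that $L=1$. By continuity we may assume that $T$ is finite. Dividing $\varepsilon$ by an absolute constant changes $M$ by a bounded factor. It is thus enough to take $w=\varepsilon\ell(E)/M\ge\ell_*(T)$, to assume $\ell(E)\ge M^3\varepsilon^{-3/2}$ in (b), and to obtain the error $C\varepsilon\ell(E)$.

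We have $M\ge1$, and Lemma 2.5 gives $G(e^{-M^2})\le2\varepsilon\ell(E)$. Apply Lemma 4.3, and let $\mathcal F=\{f_t:t\in T\}$. This family is bounded by some $b\ge1$ with $b\asymp M$, and

$$\gamma_2(\mathcal F,\|\cdot\|_\infty)+bw\le C\varepsilon\ell(E).\tag{4.5}$$

Also $\mathbb E\|\vec h_t\|_E\le C\varepsilon\ell(E)$, and with probability at least $1-e^{-w^2}$,

$$\max_{t\in T}\|\Gamma t-\vec f_t\|_E\le C\varepsilon\ell(E).\tag{4.6}$$

(a) Since $\pm h_t\preceq C\theta$, every $t\in T$ satisfies

$$I_{\zeta_-}\le I_{f_t}+I_{C\theta},\qquad I_{f_t}\le I_{\zeta_+}+I_{C\theta}.$$

Taking the minimum over $t$ in the first inequality gives $I_{\zeta_-}\le I_{f_-}+I_{C\theta}$. The second says that $Q_{\zeta_+}(U)+Q_{C\theta}(U)$ is an upper bound for $\mathcal F$, so $I_{f_+}\le I_{\zeta_+}+I_{C\theta}$. By (2.3),

$$\mathbb E\|\vec f_-\|_E\ge\mathbb E\|\vec\zeta_-\|_E-C\varepsilon\ell(E),\qquad\mathbb E\|\vec f_+\|_E\le\mathbb E\|\vec\zeta_+\|_E+C\varepsilon\ell(E).$$

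Now combine Theorem 4.2, for $u=w$, with (4.5) and (4.6).

(b) We split $\mathcal F$ into classes whose members have nearly the same distribution. Let $N=\lceil b/\varepsilon\rceil+1$ and $\tau=(\varepsilon/(\beta_qb))^q$. Partition $[0,1]$ into $\lceil(2N+1)/\tau\rceil$ equal intervals. Two members of $\mathcal F$ belong to the same class if, for each integer $|j|\le N$, their values of $\mathbb P(f\le j\varepsilon)$ fall in the same interval. Since $q\le2M^2$, the number $K$ of classes satisfies

$$\log K\le\frac{CM}{\varepsilon}\,q\log\frac{\beta_qb}{\varepsilon}\le\frac{CM^4}{\varepsilon}\le Cw^2 .$$

Fix a class $\mathcal F'$, with infimum $f'_-$ and supremum $f'_+$. The $2N+1$ intervals that define it have total length at most $\tau$. For $p$ outside their union, the validity of $Q_f(p)\le j\varepsilon$ does not depend on $f\in\mathcal F'$. The values $Q_f(p)$ then differ by at most $\varepsilon$.

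By Lemma 2.4, the centered variable $D=Q_{f'_+}(U)-Q_{f'_-}(U)$ satisfies $|D|\le2b$ and $\mathbb P(|D|>\varepsilon)\le\tau$. Symmetrization, contraction, (2.4) and Lemma 2.5 yield

$$\mathbb E\|\vec f'_+\|_E-\mathbb E\|\vec f'_-\|_E\le\mathbb E\|\vec D\|_E\le2\varepsilon R(1)+4bR(\tau)\le C\varepsilon\ell(E).$$

For $f\in\mathcal F'$, the number $\mathbb E\|\vec f\|_E$ lies between the two expectations on the left.

Apply Theorem 4.2 to every class, with $u^2=w^2+\log K\le Cw^2$. Passing to a subset does not increase $\gamma_2$. So (4.5) shows that, with probability at least $1-e^{-w^2}$,

$$\big|\,\|\vec f_t\|_E-\mathbb E\|\vec f_t\|_E\big|\le C\varepsilon\ell(E)\qquad\text{for all }t\in T.$$

Together with (4.6) and the bound on $\mathbb E\|\vec h_t\|_E$, this proves (b). ∎

Our last example shows that (1.4) cannot be relaxed. Like the examples in [HT], it uses entries with a rare large value.

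Example 4.4: Let $q\ge2$, $\beta\ge3$, $0<\varepsilon\le1/2$ and $M=\sqrt{q\log(\beta/\varepsilon)}$. Put

$$m=\Big\lceil\Big(\frac\beta\varepsilon\sqrt{\log(\beta/\varepsilon)}\Big)^q\Big\rceil,\qquad k=dm,\qquad\|x\|_E=\frac12\|x\|_{2,\infty}+\frac3{2\beta}\|x\|_{2,q}.$$

Since $\frac3{2\beta}\|x\|_{2,q}\le\|x\|_E\le\|x\|_{2,q}$, the space $E$ is normalized and has cotype $q$ with constant $\beta$. As $m\ge e^q$ and $\log m\asymp M^2$, the usual Gaussian estimates give

$$\ell(E)\asymp\sqrt d\big(\sqrt{\log m}+\beta^{-1}\sqrt q\,m^{1/q}\big)\asymp\frac{M\sqrt d}{\varepsilon}.$$

Let the entries of $\Gamma$ be independent copies of $a\sigma(1+\delta\sqrt{\log m})$, where $\delta$ is a selector of mean $1/m$ and $a\asymp1$ makes the variance $1$. Then $L\le C$. Take $n=16^d$ and $T=\{e_1,\ldots,e_n\}$. The marginals indexed by $T$ are identically distributed, and

$$\ell_*(T)\le C\sqrt d\le C\varepsilon\ell(E)/M .$$

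All selectors in a given column vanish with probability at least $4^{-d}$. With probability at least $1-\exp(-4^d)$ some column has this property, and its norm is $a\|(1,\ldots,1)\|_E$. On the other hand, each block of length $m$ contains a nonzero selector with probability at least $1/2$. By Jensen's inequality and monotonicity of the norm,

$$\mathbb E\|\Gamma e_j\|_E\ge a\|(1,\ldots,1)\|_E+\frac a4\sqrt{d\log m}.$$

So, with high probability, some $t\in T$ satisfies

$$\|\Gamma t\|_E\le\mathbb E\|\Gamma t\|_E-c\varepsilon\ell(E).$$

Here $\ell(E)\to\infty$ as $d\to\infty$. Running the construction with a fixed large multiple of $\varepsilon$ shows that, for all sufficiently small $\varepsilon$, all $q\ge2$ and all $\beta_q\ge3$, both parts of Theorem 1.4 fail if $c$ in (1.4) is replaced by a large absolute constant.
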